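\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\dev}{\mathrm{dev}}

\begin{document}
\title{A Short Analysis of the Averaged Heavy-Ball Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Danilova and Malinovsky proved that the Heavy-Ball method (\algname{HB}) with weighted averaging converges globally on smooth convex and strongly convex functions. Their proof compares \algname{HB} with a virtual sequence and then bounds the error accumulated along the trajectory. We give a proof in which no such error arises. One step of \algname{HB} with momentum $\beta$ is exactly one step of gradient descent followed by two convex combinations with weight $\sqrt{\beta}$. The theorem therefore follows from the textbook inequality for a gradient step and the convexity of the squared norm. The argument allows larger stepsizes and improves the constant from $4$ to $1$. We also give short proofs of the maximal deviation bounds for quadratics from the same paper, without the assumption of a spectral gap.
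\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The Heavy-Ball method \cite{polyak1964} adds a multiple of the previous displacement to each gradient step. This costs almost nothing to implement, but it complicates the analysis: the distance to the solution need not decrease, and it can grow considerably during the first iterations \cite{danilova2018,mohammadi2021}.

To damp this \textit{peak effect}, Danilova and Malinovsky \cite{danilova2021} studied uniform and weighted averages of the iterates (\algname{AHB} and \algname{WAHB}). Their main result, Theorem~3.4 of \cite{danilova2021}, is a single bound for \algname{WAHB} that gives a sublinear rate in the convex case and a linear rate in the strongly convex case, for every $\beta\in[0,1)$. All of their complexity bounds follow from it. Most of its proof is spent on the discrepancy between the true iterates and an auxiliary sequence.

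\paragraph{Contributions.} We prove this theorem by a simpler argument (Theorem~\ref{thm:main}). With $s=\sqrt\beta$ and a rescaled stepsize $\eta$, we write \algname{HB} as
\begin{equation*}
y_{k+1}=sy_k+(1-s)\bigl(x_k-\eta\nabla f(x_k)\bigr),\qquad x_{k+1}=sx_k+(1-s)y_{k+1}.
\end{equation*}
The stepsize condition of \cite{danilova2021} implies $\eta\le 1/L$, where $L$ is the smoothness constant. So the inner step is an ordinary step of gradient descent, and everything else is a convex combination. The proof consists of this identity, one three-line estimate (Appendix~\ref{app:lemma}) and a telescoping sum. It needs no bound on the momentum, no Young inequality and no double sum. The resulting bound is four times smaller and holds for more stepsizes (see Table~\ref{tab:summary}).

For completeness, Section~\ref{sec:quadratic} also recovers the two deviation theorems of \cite{danilova2021}, with smaller constants and fewer assumptions. Section~\ref{sec:non_quadratic}, which contains the main result, does not depend on it.

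\subsection{Preliminaries}

We consider the problem
\begin{equation}
\min_{x\in\R^n} f(x),\label{eq:problem}
\end{equation}
where $f$ is differentiable, has a minimizer $x_*$, and has the following two properties.

\begin{definition}[$L$-smoothness]
For $L>0$, we say that $f$ is $L$-smooth if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$.
\end{definition}

\begin{definition}[$\mu$-strong convexity]
For $\mu\ge0$, we say that $f$ is $\mu$-strongly convex if
\begin{equation}
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2\quad\text{for all }x,y\in\R^n.\label{eq:convexity}
\end{equation}
\end{definition}

Here $\|\cdot\|$ is the Euclidean norm. We write $R_0=\|x_0-x_*\|$ and, when $\mu>0$, $\varkappa=L/\mu$. Algorithm~\ref{alg:WAHB} covers all three methods: \algname{HB} is the sequence $x_k$, \algname{WAHB} is the sequence $\overline{x}_k$, and \algname{AHB} is the case $w_k\equiv1$.

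\begin{algorithm}[h]
\caption{Heavy-Ball method with weighted averaging (\algname{WAHB}) \cite{danilova2021}}\label{alg:WAHB}
\begin{algorithmic}[1]
\Require $x_0,x_1\in\R^n$, $\alpha>0$, $\beta\in[0,1)$, horizon $K$, weights $w_0,\ldots,w_K>0$
\For{$k=1,\ldots,K-1$}
\State $x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1})$
\EndFor
\Ensure $\overline{x}_K=\frac1{W_K}\sum_{k=0}^K w_kx_k$, where $W_K=\sum_{k=0}^K w_k$
\end{algorithmic}
\end{algorithm}

\subsection{Related work}

\paragraph{Global convergence of the Heavy-Ball method.} Ghadimi, Feyzmahdavian and Johansson \cite{ghadimi2015} analyzed \algname{AHB} for $\mu=0$ through the virtual iterates
\begin{equation}
\widetilde x_k=\frac{x_k-\beta x_{k-1}}{1-\beta},\qquad \widetilde x_{k+1}=\widetilde x_k-\frac{\alpha}{1-\beta}\nabla f(x_k).\label{eq:virtual}
\end{equation}
In \eqref{eq:virtual} the gradient is computed at $x_k$ but applied at $\widetilde x_k$, which produces the cross term $\langle\nabla f(x_k),x_k-\widetilde x_k\rangle$. For $\mu=0$ they make it telescope by convexity between consecutive iterates. That proof is short and allows larger stepsizes than ours when $\beta>0$. Their linear rate for $\mu>0$ concerns the last iterate and has a separate proof. Liu, Gao and Yin \cite{liu2020} treat stochastic \algname{HB} with $\mu>0$ using \eqref{eq:virtual} and a Lyapunov function that involves all past displacements. The proof in \cite{danilova2021} also starts from \eqref{eq:virtual}, and it is the only earlier proof we know of the weighted bound for $\mu>0$.

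No constant tuning accelerates \algname{HB} on the whole class of smooth strongly convex functions \cite{goujaud2025}. Sharp asymptotic rates were recently obtained in \cite{pasechnyuk2026,hernanz2026}, using certificates built from inequalities between consecutive iterates. Our aim is a simple proof of an explicit finite-time bound, and we do not improve on those rates.

\paragraph{Momentum as averaging.} Sebbouh, Gower and Defazio \cite{sebbouh2021} read \eqref{eq:virtual} as saying that $x_k$ is a moving average of $\widetilde x_k$. Their form has one averaging step and keeps the cross term. The closest precedent for our argument is in continuous time. Cheng, Chatterji, Bartlett and Jordan \cite{cheng2018} prove contraction of the Langevin diffusion with deterministic part $\ddot x+2\dot x+\nabla f(x)/L=0$ by passing to the coordinates $(x,x+\dot x)$ and adding their squared norms. Our pair $(x_k,y_k)$ and our Lyapunov function are discrete counterparts of theirs. Related coordinates were used for overdamped mechanical chains by Baesens and MacKay \cite{baesens2004}. Averaging the steps of a fixed-point iteration goes back to Mann \cite{mann1953}, and Combettes and Glaudin \cite{combettes2017} place such methods and inertial methods in one framework. What we add is that the factorization with weight $\sqrt\beta$ is exact for \algname{HB} and yields the theorem of \cite{danilova2021} on its entire parameter range.

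\section{Maximal Deviations on Quadratics}\label{sec:quadratic}

Let $f(x)=\frac12x^\top\mA x$, where $\mA$ is symmetric with smallest eigenvalue $\mu>0$ and largest eigenvalue $L$. The coordinate $\xi_k$ of $x_k$ along an eigenvector with eigenvalue $\lambda$ satisfies
\begin{equation}
\xi_{k+1}=(1+\beta-a)\xi_k-\beta\xi_{k-1},\qquad a=\alpha\lambda.\label{eq:scalar}
\end{equation}
A uniform bound on a norm of the iterates passes to their averages by the triangle inequality, so it is enough to study \eqref{eq:scalar}.

\subsection{Maximal Deviation for a Start at Rest}

The first bound is a direct consequence of the discrete energy of Orvieto \cite{orvieto2023}, in the form given in \cite[Section~3.1]{liu2026}.

\begin{theorem}\label{thm:rest}
Let $\mA$ be diagonal, $0<\alpha\le1/L$, $\beta\in[0,1)$ and $x_1=x_0$. Then
\begin{equation*}
\sup_k\|\overline x_k\|_\infty\le\sup_k\|x_k\|_\infty\le\sqrt2\,\|x_0\|_\infty.
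\end{equation*}
\end{theorem}

This contains Theorem~2.2 of \cite{danilova2021}, which gives the bound $2$ for $x_0=(1,\ldots,1)^\top$ and $\alpha=1/L$ under restrictions on $\beta$ and on the spectrum.

\subsection{Maximal Deviation for an Arbitrary Start}

As in \cite{mohammadi2021,danilova2021}, let $\dev_{\algname{HB}}(\alpha,\beta)$ be the supremum of $\|x_k\|$ over all $k\ge0$ and all starting points with $\|x_0\|^2+\|x_1\|^2=1$. Define $\dev_{\algname{WAHB}}(\alpha,\beta)$ in the same way from $\|\overline x_k\|$. The benchmark is Polyak's tuning
\begin{equation*}
\alpha^*=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad\beta^*=\left(\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}\right)^2.
\end{equation*}

\begin{theorem}\label{thm:deviation}
Let $0<\alpha\le1/L$, $0<F\le\sqrt\varkappa$ and $0\le\beta\le(1-F/\sqrt\varkappa)^2$. Then, for any positive weights,
\begin{equation}
\dev_{\algname{WAHB}}(\alpha,\beta)\le\dev_{\algname{HB}}(\alpha,\beta)\le\frac{\sqrt2}{1-\sqrt\beta}\le\frac{3e\sqrt2}{F}\,\dev_{\algname{HB}}(\alpha^*,\beta^*).\label{eq:deviation}
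\end{equation}
\end{theorem}

This contains Theorem~2.3 of \cite{danilova2021}, which has the larger factor $2e\sqrt6/\sqrt{F^2-1}$ and assumes, among other things, that the second eigenvalue is at least $F^2\mu$. We use the same explicit solution of \eqref{eq:scalar} as \cite{mohammadi2021,danilova2021}. The saving comes from bounding it through the smaller characteristic root, instead of the ratio of the two roots.

\section{Convergence Guarantees for Convex Functions}\label{sec:non_quadratic}

We now return to the general problem \eqref{eq:problem}. As in the analysis of \cite{danilova2021}, the method starts with $x_1=x_0-\alpha\nabla f(x_0)$. Equivalently, the update rule holds for all $k\ge0$ with $x_{-1}=x_0$. The weights are
\begin{equation}
w_k=q^{-(k+1)},\qquad q=1-\frac{\alpha\mu}{2(1-\beta)}.\label{eq:weights}
\end{equation}
The result that we reprove is the following.

\begin{theorem}[Theorem 3.4 from \cite{danilova2021}]\label{thm:source}
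Let $f$ be $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, let $\beta\in[0,1)$, and let
\begin{equation}
0<\alpha\le\alpha_\beta:=\min\left\{\frac{1-\beta}{4L},\frac{(1-\beta)^2}{4L\sqrt{3\beta}}\right\}.\label{eq:old_step}
\end{equation}
Then for all $K\ge0$ the following holds with $C=4$:
\begin{equation}
f(\overline x_K)-f(x_*)\le C\,\frac{(1-\beta)R_0^2}{\alpha W_K}.\label{eq:bound}
\end{equation}
In particular, the left side is at most $Cq^K(1-\beta)R_0^2/\alpha$ if $\mu>0$, and at most $C(1-\beta)R_0^2/(\alpha K)$ if $\mu=0$ and $K\ge1$.
\end{theorem}

\begin{table}[h]
\centering\small
\caption{Bounds of the form \eqref{eq:bound} and how their proofs handle the cross term between the gradient and the momentum. The first result extends to $\alpha<2(1-\beta)/L$ with another constant.}\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|l|}
\hline
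Citation & Case & Stepsize bound & $C$ & Cross term\\
\hline\hline
\cite[Thm.~1]{ghadimi2015} & $\mu=0$ & $\frac{1-\beta}{L}$ & $\frac12+\frac{\alpha\beta L}{2(1-\beta)^2}$ & convexity between $x_{k-1}$ and $x_k$\\
\cite[Thm.~3.4]{danilova2021} & $\mu\ge0$ & $\alpha_\beta$ & $4$ & Young's inequality, double sum\\
Thm.~\ref{thm:main} & $\mu\ge0$ & $\frac{(1-\sqrt\beta)^2}{L}\ge\alpha_\beta$ & $1$ & does not arise\\
\hline
\end{tabular}
\end{table}

\subsection{Heavy-Ball Method with Weighted Averaging}

We replace $\beta$ by $\sqrt\beta$ in the definition \eqref{eq:virtual} of the auxiliary sequence. That is, we put
\begin{equation*}
s=\sqrt\beta,\qquad\eta=\frac{\alpha}{(1-s)^2},\qquad y_k=\frac{x_k-sx_{k-1}}{1-s},
\end{equation*}
so that $y_0=x_0$. The update rule gives
\begin{equation*}
(1-s)(y_{k+1}-sy_k)=x_{k+1}-2sx_k+\beta x_{k-1}=(1-s)^2x_k-\alpha\nabla f(x_k).
\end{equation*}
Together with the definition of $y_{k+1}$, this shows that for all $k\ge0$
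\begin{equation}
y_{k+1}=sy_k+(1-s)\bigl(x_k-\eta\nabla f(x_k)\bigr),\qquad x_{k+1}=sx_k+(1-s)y_{k+1}.\label{eq:two_averages}
\end{equation}
The gradient is now applied at the point where it is computed. We assume only the usual condition $\eta\le1/L$ for this step, that is,
\begin{equation}
0<\alpha\le\frac{(1-\sqrt\beta)^2}{L},\qquad\beta\in[0,1).\label{eq:step}
\end{equation}
Condition \eqref{eq:old_step} implies \eqref{eq:step}. Indeed,
\begin{equation*}
\frac{L\alpha_\beta}{(1-s)^2}=\min\left\{\frac{1+s}{4(1-s)},\frac{(1+s)^2}{4\sqrt3\,s}\right\}\le1,
\end{equation*}
because the first entry is at most $1$ for $s\le3/5$, and the second is at most $1/(\sqrt3\,s)<1$ for $s\ge3/5$.

Taking squared distances to $x_*$ in \eqref{eq:two_averages} gives the progress of one iteration.

\begin{lemma}\label{lem:progress}
Let $f$ be $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and let \eqref{eq:step} hold. Then $s<q\le1$, and the nonnegative quantities
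\begin{equation*}
V_k=(q-s)\|x_k-x_*\|^2+s(1-s)\|y_k-x_*\|^2
\end{equation*}
satisfy, for all $k\ge0$,
\begin{equation}
\alpha\bigl(f(x_k)-f(x_*)\bigr)\le V_k-q^{-1}V_{k+1}.\label{eq:progress}
\end{equation}
\end{lemma}

Inequality \eqref{eq:progress} has no error term. It telescopes with the weights \eqref{eq:weights} and gives the main result.

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and let \eqref{eq:step} hold. Then for all $K\ge0$
\begin{equation}
f(\overline x_K)-f(x_*)\le\frac{(1-\beta)R_0^2}{\alpha W_K}\le\frac{(1-\beta)R_0^2}{\alpha}\min\left\{q^K,\frac1{K+1}\right\}.\label{eq:main}
\end{equation}
In particular, Theorem~\ref{thm:source} holds with $C=1$.
\end{theorem}

The complexity bounds of \cite{danilova2021} follow. Put $L_\beta=L\bigl(1+\sqrt\beta/(1-\beta)\bigr)$, and note that $(1-\beta)/\alpha\le4\sqrt3\,L_\beta$ whenever $\alpha\ge\alpha_\beta$. Substituting this into \eqref{eq:weights} and \eqref{eq:main} gives the next statement.

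\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\alpha\ge\alpha_\beta$. Then \algname{WAHB} reaches $f(\overline x_K)-f(x_*)\le\varepsilon$ within $\cO(L_\beta R_0^2/\varepsilon)$ iterations, and within $\cO\bigl((L_\beta/\mu)\log(L_\beta R_0^2/\varepsilon)\bigr)$ iterations if $\mu>0$.
\end{corollary}

\begin{remark}
Representation \eqref{eq:two_averages} also rules out the peak effect under \eqref{eq:step}. By \eqref{eq:gd}, the gradient step maps the ball of radius $R_0$ around $x_*$ into itself. The ball is convex and contains $x_0=y_0$. By induction it contains all $y_k$ and $x_k$, and hence all $\overline x_k$.
\end{remark}

\subsection{Heavy-Ball Method with Averaging and Restarts}

The restarted method \algname{R-AHB} of \cite{danilova2021} sets $\widehat x_0=x_0$. It obtains $\widehat x_t$ as the output of \algname{AHB} with horizon $N$, started from the points $\widehat x_{t-1}$ and $\widehat x_{t-1}-\alpha\nabla f(\widehat x_{t-1})$. The restart argument of \cite{danilova2021}, applied to Theorem~\ref{thm:main}, gives the following.

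\begin{theorem}\label{thm:restart}
Let $f$ be $L$-smooth and $\mu$-strongly convex with $\mu>0$, let \eqref{eq:step} hold, and let $N\ge4(1-\beta)/(\alpha\mu)$. Then for all $\tau\ge1$
\begin{equation*}
f(\widehat x_\tau)-f(x_*)\le\frac{\mu R_0^2}{2^{\tau+1}}.
\end{equation*}
\end{theorem}

Thus $\tau=\max\{\lceil\log_2(\mu R_0^2/\varepsilon)\rceil-1,1\}$ stages give accuracy $\varepsilon$. The choice $N=\lceil16(1-\beta)/(\alpha\mu)\rceil$ recovers Theorem~3.6 of \cite{danilova2021}, with $N\tau=\cO\bigl((L_\beta/\mu)\log(\mu R_0^2/\varepsilon)\bigr)$ iterations in total when $\alpha\ge\alpha_\beta$.

\section{Conclusion}

For $\alpha L\le(1-\sqrt\beta)^2$, the Heavy-Ball method is a gradient step with stepsize at most $1/L$ followed by two convex combinations. This range contains all the parameters in the convergence theorems of \cite{danilova2021}, and on it the analysis of \algname{WAHB} reduces to that of one gradient step. The endpoint of the range is the point of critical damping for $f(x)=Lx^2/2$. The argument does not cover larger stepsizes, such as those treated in \cite{ghadimi2015,hernanz2026}.

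\begin{thebibliography}{99}

\bibitem{baesens2004}
C.~Baesens and R.~S. MacKay.
\newblock A novel preserved partial order for cooperative networks of units with overdamped second order dynamics, and application to tilted Frenkel--Kontorova chains.
\newblock {\em Nonlinearity}, 17:567--580, 2004.

\bibitem{cheng2018}
X.~Cheng, N.~S. Chatterji, P.~L. Bartlett, and M.~I. Jordan.
\newblock Underdamped Langevin MCMC: A non-asymptotic analysis.
\newblock In {\em Conference on Learning Theory}, 2018. arXiv:1707.03663.

\bibitem{combettes2017}
P.~L. Combettes and L.~E. Glaudin.
\newblock Quasinonexpansive iterations on the affine hull of orbits: From Mann's mean value algorithm to inertial methods.
\newblock arXiv:1704.03563, 2017.

\bibitem{danilova2018}
M.~Danilova, A.~Kulakova, and B.~Polyak.
\newblock Non-monotone behavior of the heavy ball method.
\newblock arXiv:1811.00658, 2018.

\bibitem{danilova2021}
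M.~Danilova and G.~Malinovsky.
\newblock Averaged Heavy-Ball method.
\newblock arXiv:2111.05430, 2021.

\bibitem{ghadimi2015}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson.
\newblock Global convergence of the heavy-ball method for convex optimization.
\newblock In {\em European Control Conference}, pages 310--315, 2015. arXiv:1412.7457.

\bibitem{goujaud2025}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut.
\newblock Provable non-accelerations of the heavy-ball method.
\newblock {\em Mathematical Programming}, 2025. arXiv:2307.11291.

\bibitem{hernanz2026}
M.~Hernanz.
\newblock The optimal rate constant of heavy-ball momentum on smooth strongly convex functions.
\newblock arXiv:2611.12310, 2026.

\bibitem{liu2026}
K.~Liu, Q.~Wu, Z.~Sun, M.~Chen, S.~Li, and B.~Qu.
\newblock Sharp initialization guarantees for the heavy-ball method.
\newblock arXiv:2610.10369, 2026.

\bibitem{liu2020}
Y.~Liu, Y.~Gao, and W.~Yin.
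\newblock An improved analysis of stochastic gradient descent with momentum.
\newblock arXiv:2007.07989, 2020.

\bibitem{mann1953}
W.~R. Mann.
\newblock Mean value methods in iteration.
\newblock {\em Proceedings of the American Mathematical Society}, 4(3):506--510, 1953.

\bibitem{mohammadi2021}
H.~Mohammadi, S.~Samuelson, and M.~R. Jovanovi\'c.
\newblock Transient growth of accelerated optimization algorithms.
\newblock arXiv:2103.08017, 2021.

\bibitem{nesterov2018}
Yu.~Nesterov.
\newblock {\em Lectures on Convex Optimization}.
\newblock Springer, 2018.

\bibitem{orvieto2023}
A.~Orvieto.
\newblock An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics.
\newblock arXiv:2301.05799, 2023.

\bibitem{pasechnyuk2026}
D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}.
\newblock Two answers on heavy-ball dynamics.
\newblock arXiv:2610.09912, 2026.

\bibitem{polyak1964}
B.~T. Polyak.
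\newblock Some methods of speeding up the convergence of iteration methods.
\newblock {\em USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

\bibitem{sebbouh2021}
O.~Sebbouh, R.~M. Gower, and A.~Defazio.
\newblock Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball.
\newblock In {\em Conference on Learning Theory}, 2021. arXiv:2006.07867.

\end{thebibliography}

\appendix

\section{Basic Inequalities}

We use two textbook facts about an $L$-smooth and $\mu$-strongly convex function \cite[Section~2.1]{nesterov2018}. For all $x\in\R^n$ and $0<\eta\le1/L$,
\begin{gather}
\frac\mu2\|x-x_*\|^2\le f(x)-f(x_*)\le\frac L2\|x-x_*\|^2,\label{eq:growth}\\
\|x-\eta\nabla f(x)-x_*\|^2\le\|x-x_*\|^2-2\eta\bigl(f(x)-f(x_*)\bigr).\label{eq:gd}
\end{gather}
Since $\nabla f(x_*)=0$, the lower bound in \eqref{eq:growth} is \eqref{eq:convexity}, and the upper bound follows by integrating $\nabla f$ from $x_*$ to $x$. In particular, $\mu\le L$. For \eqref{eq:gd}, put $g=\nabla f(x)$. Convexity and \eqref{eq:growth} give
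\begin{equation*}
f(x)+\langle g,x_*+\eta g-x\rangle\le f(x_*+\eta g)\le f(x_*)+\frac\eta2\|g\|^2.
\end{equation*}
Hence $2\eta\bigl(f(x)-f(x_*)\bigr)\le2\eta\langle g,x-x_*\rangle-\eta^2\|g\|^2$, which is \eqref{eq:gd}.

\section{Missing Proofs from Section~\ref{sec:quadratic}}

In both theorems $\alpha\le1/L$, so $0<a\le1$ in \eqref{eq:scalar}.

\subsection{Proof of Theorem~\ref{thm:rest}}

Consider the energy
\begin{equation*}
E_k=(1+\beta)(\xi_{k+1}-\xi_k)^2+2a\xi_k\xi_{k+1}\ge a(\xi_k^2+\xi_{k+1}^2),
\end{equation*}
where the inequality uses $1+\beta\ge a$. By \eqref{eq:scalar}, for $k\ge1$,
\begin{align*}
E_k-E_{k-1}&=(\xi_{k+1}-\xi_{k-1})\bigl((1+\beta)(\xi_{k+1}-2\xi_k+\xi_{k-1})+2a\xi_k\bigr)\\
&=-(1-\beta)(\xi_{k+1}-\xi_{k-1})^2\le0.
\end{align*}
Since $\xi_1=\xi_0$, every coordinate satisfies $a\xi_k^2\le E_k\le E_0=2a\xi_0^2$. \qed

\subsection{Proof of Theorem~\ref{thm:deviation}}

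Let $\rho_1,\rho_2$ be the roots of $\rho^2-(1+\beta-a)\rho+\beta$, with $|\rho_2|\le|\rho_1|$. Their product is $\beta$, so $|\rho_2|\le\sqrt\beta$. Also $|\rho_1|<1$: non-real roots have equal moduli, while real roots are nonnegative and satisfy $(1-\rho_1)(1-\rho_2)=a>0$. For $k\ge1$ the solution of \eqref{eq:scalar} is
\begin{equation*}
\xi_k=u_k\xi_1-\beta u_{k-1}\xi_0,\qquad\text{where}\quad u_k=\sum_{j=0}^{k-1}\rho_1^{k-1-j}\rho_2^{\,j},\quad u_0=0.
\end{equation*}
We have $|u_k|\le1/(1-\sqrt\beta)$, and therefore $\xi_k^2\le2(\xi_0^2+\xi_1^2)/(1-\sqrt\beta)^2$ for all $k\ge0$. Summing over an orthonormal eigenbasis gives
\begin{equation*}
\dev_{\algname{HB}}(\alpha,\beta)\le\frac{\sqrt2}{1-\sqrt\beta}\le\frac{\sqrt{2\varkappa}}{F}.
\end{equation*}

It remains to show that $\dev_{\algname{HB}}(\alpha^*,\beta^*)\ge\sqrt\varkappa/(3e)$, which is a version of the peak estimate of \cite{danilova2018}. For Polyak's tuning and $\lambda=\mu$, recurrence \eqref{eq:scalar} has the double root $r=1-2/(\sqrt\varkappa+1)$. So the start $\xi_0=0$, $\xi_1=1$ gives $\xi_k=kr^{k-1}$. Take $k=\lfloor(\sqrt\varkappa+1)/2\rfloor\ge1$. Then $r^{k-1}\ge(1-1/k)^{k-1}\ge1/e$ and $\sqrt\varkappa<2k+1\le3k$. Hence $\xi_k\ge\sqrt\varkappa/(3e)$. \qed

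\section{Missing Proofs from Section~\ref{sec:non_quadratic}}

After a translation we may assume that $x_*=0$ and $f(x_*)=0$.

\subsection{Proof of Lemma~\ref{lem:progress}}\label{app:lemma}

Since $\alpha\mu\le\alpha L\le(1-s)^2$, we have $0\le1-q\le(1-s)/2$, so $s<q\le1$. By \eqref{eq:two_averages}, the convexity of $\|\cdot\|^2$ and \eqref{eq:gd},
\begin{align*}
\|x_{k+1}\|^2&\le s\|x_k\|^2+(1-s)\|y_{k+1}\|^2,\\
\|y_{k+1}\|^2&\le s\|y_k\|^2+(1-s)\bigl(\|x_k\|^2-2\eta f(x_k)\bigr).
\end{align*}
We substitute these into $V_{k+1}$, one after the other, and use $(1-s)^2\eta=\alpha$ and $s^2=\beta$:
\begin{align*}
V_{k+1}&\le s(q-s)\|x_k\|^2+q(1-s)\|y_{k+1}\|^2\\
&\le\bigl(s(q-s)+q(1-s)^2\bigr)\|x_k\|^2+qs(1-s)\|y_k\|^2-2q\alpha f(x_k)\\
&=qV_k+(1-q)(q-\beta)\|x_k\|^2-2q\alpha f(x_k).
\end{align*}
Since $q-\beta\le q(1-\beta)$ and $(1-q)(1-\beta)=\alpha\mu/2$, the middle term is at most $q\alpha\frac\mu2\|x_k\|^2$. By \eqref{eq:growth}, this is at most $q\alpha f(x_k)$. Thus $V_{k+1}\le qV_k-q\alpha f(x_k)$, which is \eqref{eq:progress}. \qed

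\subsection{Proof of Theorem~\ref{thm:main}}

Multiplying \eqref{eq:progress} by $w_k$ gives $\alpha w_kf(x_k)\le w_kV_k-w_{k+1}V_{k+1}$. Since $y_0=x_0$, we have $V_0=(q-\beta)R_0^2\le q(1-\beta)R_0^2$. Jensen's inequality, summation over $k$ and $V_{K+1}\ge0$ now yield
\begin{equation*}
\alpha W_Kf(\overline x_K)\le\alpha\sum_{k=0}^Kw_kf(x_k)\le w_0V_0\le(1-\beta)R_0^2.
\end{equation*}
The second inequality in \eqref{eq:main} holds because $W_K\ge w_K\ge q^{-K}$ and every $w_k$ is at least $1$. \qed

\subsection{Proof of Theorem~\ref{thm:restart}}

The function $f$ is also $0$-strongly convex, so Theorem~\ref{thm:main} applies to each stage with uniform weights. Together with \eqref{eq:growth}, it gives
\begin{equation*}
\frac\mu2\|\widehat x_t\|^2\le f(\widehat x_t)\le\frac{1-\beta}{\alpha N}\|\widehat x_{t-1}\|^2\le\frac\mu4\|\widehat x_{t-1}\|^2.
\end{equation*}
So each stage at least halves the squared distance to the solution, and $f(\widehat x_\tau)\le\frac\mu4\,2^{-(\tau-1)}R_0^2$. \qed

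\end{document}
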